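\documentclass[11pt]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}
\usepackage{xspace}
\usepackage{fullpage}

\newcommand{\FO}{\textsc{Fo}\xspace}
\newcommand{\dl}{\ensuremath{\textsc{DL-Lite}_{R,\sqcap}}\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ex}{\hspace*{\fill}$\clubsuit$}

\title{The Simulation Theorem for \dl Concepts:\\
A Corrected Statement and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The concepts of a description logic can often be recognized among
first-order formulas by a closure property. Thorne (2014) stated such a
theorem for \dl, in terms of simulations between sets and points. Its
printed form is false. We prove the corrected form, in which closure and
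equivalence are tested at points and concepts may use $\top$ and
conjunction freely: a constant-free first-order formula $\phi(x)$ is
equivalent to a concept iff it is closed under simulations. The proof
consists of one explicit construction and cites no theorem. It applies
unchanged to finite, countable or arbitrary interpretations, and turns
quantifier rank $q$ into a concept of depth at most $2^q$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Description logics describe classes of objects by means of concepts,
which usually abbreviate first-order (\FO) formulas with one free
variable. The logic \dl \cite{Calvanese} gives up most concept
constructors, disjunction among them, in exchange for efficient query
answering. Which formulas can it still express? The main
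model-theoretic result of Thorne \cite[Theorem~2]{Thorne} answers in the
style of van Benthem \cite{vanBenthem}: those that are closed under
certain simulations.

Both the statement and the argument in \cite{Thorne} need repair. The
printed notion of closure ignores which points a simulation relates, and
the printed grammar lacks $\top$ and the conjunctions that the argument
forms. The argument also takes inclusion of concept theories to be a
simulation, which in general it is not. Getting from concepts, which
look finitely far, to a simulation, which must go on forever, is the real
difficulty of the theorem.

Two ways around this difficulty are known from neighbouring logics.
Kurtonina and de Rijke \cite{KdR}, to whom simulations between sets and
points are due, combine compactness with $\omega$-saturated
interpretations. So do Lutz, Piro and Wolter \cite{LPW} for
$\mathcal{EL}$ and $\textsc{DL-Lite}_{horn}$, using products in place of
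sets. Saturation may require uncountable domains, which \cite{Thorne}
does not admit. Jung, Papacchini, Wolter and Zakharyaschev \cite{JPWZ}
treat Horn-$\mathcal{ALC}$ by a finitary method in two stages. They pass
from \FO to $\mathcal{ALC}$ by the van Benthem--Rosen theorem
\cite{Rosen,Otto}, whose elementary proof uses locality, tree unravelling
and bounded bisimulation, and then compare bounded with unbounded
simulation games.

Our contribution is a direct proof that needs no compactness, no
saturation, no unravelling and no intermediate logic. We stack copies of
an interpretation into two finite towers. At the bottom of the first we
add every edge that leaves the domains and ranges of the roles unchanged.
A simulation can then descend the first tower and continue forever at the
bottom. The formula cannot tell the tops of the towers apart, and the
second tower projects back onto the given interpretation.

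Several ingredients are borrowed. The notion of closure and the disjoint
union of counterexamples come from \cite{KdR}. Bounded-depth
characteristic concepts of sets appear in \cite{JPWZ}. The comparison of
the two tops is an instance of \FO locality \cite{Gaifman}, which we prove
on the spot by the halving argument familiar from \cite{Otto}. What we add
is the pair of towers.

Section~\ref{prelim} fixes notation. Section~\ref{sim} defines
simulations and contains the whole proof. Section~\ref{neg} shows why the
statement of \cite{Thorne} has to be corrected, and
Section~\ref{concl} concludes. We do not revisit the results of
\cite{Thorne} on query answering and on assertions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $A$ range over atomic concepts and $P$ over atomic roles. We use
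\begin{itemize}
\item $R ::= P \mid P^-$ (roles, with $(P^-)^- := P$),
\item $L ::= A \mid \exists R \mid \neg A \mid \neg\exists R$
(literals, the first two positive and the others negative),
\item $C ::= \top \mid L \mid C \sqcap C' \mid \exists R.C$ (concepts).
\end{itemize}
The empty conjunction is $\top$. The \emph{depth} of a concept is the
nesting depth of the constructor $\exists R.C$. A \emph{left concept} is a
non-empty conjunction of positive literals. A \emph{right concept} is a
left concept or a negative literal, preceded by any number of prefixes
$\exists R.$\footnote{The grammar of right concepts in \cite{Thorne}
contains an undefined symbol $C$, which we read as a left concept.}
Our concepts are thus the left and right concepts of \cite{Thorne}
together with $\top$, closed under $\sqcap$ and $\exists R.C$.

An \emph{interpretation} $\I$ has a non-empty domain $\Delta^\I$, sets
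$A^\I \subseteq \Delta^\I$ and binary relations $P^\I$ on $\Delta^\I$. The
role $P^-$ denotes the converse of $P^\I$. If $(d,e) \in R^\I$, we call
$(d,e)$ an \emph{$R$-edge} and $e$ an \emph{$R$-successor} of $d$. The
symbols $\top$, $\neg$ and $\sqcap$ denote the domain, complement and
intersection. The concept $\exists R.C$ holds at the points with an
$R$-successor in $C^\I$, and $\exists R$ means the same as
$\exists R.\top$. For $X,Y \subseteq \Delta^\I$ we write $X \to_R Y$ if
every point of $X$ has an $R$-successor in $Y$.

In \cite{Thorne} domains are at most countable. The reader may take
``interpretation'' to mean countable, finite or arbitrary interpretation
throughout, since we only ever take finitely many copies of given domains.

\emph{Formulas} are \FO formulas over the atomic concepts and roles, with
equality and without constants. The \emph{rank} of a formula is the nesting
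depth of its quantifiers. We write $\phi^\I$ for the set of points that
satisfy $\phi(x)$ in $\I$, and call $\phi(x)$ \emph{equivalent} to $C$ if
$\phi^\I = C^\I$ for all $\I$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{\dl Simulations}\label{sim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \emph{simulation} from $\I$ to $\J$ is a relation
$\B \subseteq \mathcal{P}(\Delta^\I) \times \Delta^\J$ such that every
$(X,d') \in \B$ satisfies the following, for all literals $L$, roles $R$
and sets $Y \subseteq \Delta^\I$:\footnote{(Lit) collects the first four
clauses of \cite{Thorne}, with the misprint $\Delta^\J$ for $A^\J$
corrected, and (Forth) is the fifth. We impose all the clauses on every
pair, as the proof of Lemma~2 in \cite{Thorne} does.}
\begin{description}
\item[(Lit)] if $X \subseteq L^\I$, then $d' \in L^\J$;
\item[(Forth)] if $X \to_R Y$, then $d'$ has an $R$-successor $e'$ with
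$(Y,e') \in \B$.
\end{description}
A formula $\phi(x)$ is \emph{closed under simulations}, or just
\emph{closed}, if for all such $\I$, $\J$ and $\B$,
\begin{equation}\label{eq:closed}
(X,d') \in \B \text{ and } X \subseteq \phi^\I
\quad\text{imply}\quad d' \in \phi^\J .
\end{equation}

\begin{lemma}\label{maps}
Let $U \subseteq \Delta^\I$ contain the $R$-successors of its points, for
every role $R$. Let $h \colon U \to \Delta^\J$ preserve edges and literals.
If $\phi$ is closed and $d \in U \cap \phi^\I$, then $h(d) \in \phi^\J$.
\end{lemma}

\begin{proof}
The relation $\set{(X,h(u)) \mid X \subseteq \Delta^\I,\ u \in X \cap U}$
contains $(\set{d},h(d))$ and satisfies (Lit). For (Forth), take the image
of an $R$-successor of $u$ in $Y$. \qed
\end{proof}

Fix a formula $\phi(x)$ of rank $q$ and put $n := 2^q$. Let $\Sigma$
consist of the predicates of $\phi$, together with an atomic concept if
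$\phi$ has none. A \emph{$\Sigma$-interpretation} is one in which all other
predicates are empty. Define finite sets of concepts by
\[
S_0 := \set{\text{literals over } \Sigma}, \qquad
S_{i+1} := S_0 \cup
\set{\exists R.{\textstyle\bigsqcap}\Gamma \mid
R \text{ a role over } \Sigma,\ \Gamma \subseteq S_i}.
\]
The main step is to define $\phi$ by a concept in one interpretation at a
time.

\begin{lemma}\label{towers}
If $\phi$ is closed, then for every $\Sigma$-interpretation $\I$ there is a
$\Gamma \subseteq S_n$ with $\phi^\I = (\bigsqcap\Gamma)^\I$.
\end{lemma}

\begin{proof}
For $X \subseteq \Delta^\I$ put
$C_i(X) := \bigsqcap\set{C \in S_i \mid X \subseteq C^\I}$. Since
$X \subseteq C_i(X)^\I$, it suffices to prove
$C_n(\phi^\I)^\I \subseteq \phi^\I$.

Let $\K$ have domain $\Delta^\I \times \set{0,\dots,n} \times \set{+,-}$.
We call $i$ the \emph{level} and $\sigma$ the \emph{sign} of
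$(d,i,\sigma)$. Put $(d,i,\sigma)$ in $A^\K$ iff $d \in A^\I$, and draw an
$R$-edge from $(d,i,\sigma)$ to $(e,j,\tau)$ iff
\begin{itemize}
\item[(a)] $(d,e) \in R^\I$, $|i-j| \le 1$ and $\sigma = \tau$, or
\item[(b)] $d \in (\exists R)^\I$, $e \in (\exists R^-)^\I$, $i = j = 0$ and
$\sigma = \tau = +$.
\end{itemize}
These conditions give converse relations for $P$ and $P^-$, so $\K$ is well
defined. The point $(d,i,\sigma)$ has an $R$-successor iff $d$ has one, so
the two satisfy the same literals. We prove the three implications
\[
d \in C_n(\phi^\I)^\I
\ \Longrightarrow\ (d,n,+) \in \phi^\K
\ \Longrightarrow\ (d,n,-) \in \phi^\K
\ \Longrightarrow\ d \in \phi^\I .
\]

\noindent(\textbf{Simulation}) As $\phi$ is closed, the first implication
holds provided that
\[
\B := \set{(X,(d,i,+)) \mid d \in C_i(X)^\I}
\]
is a simulation from $\I$ to $\K$. Let $(X,(d,i,+)) \in \B$. Then
$X \neq \emptyset$, because $C_i(\emptyset)$ has conjuncts $A$ and $\neg A$.
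A literal true throughout $X$ is either over $\Sigma$, and then a conjunct
of $C_i(X)$, or else negative and true everywhere. This gives (Lit). For
(Forth), let $X \to_R Y$. There is an $R$-edge from $X$ to $Y$, so $R$ is
over $\Sigma$.
\begin{itemize}
\item If $i > 0$, then $\exists R.C_{i-1}(Y)$ is a conjunct of $C_i(X)$. So
$d$ has an $R$-successor $e \in C_{i-1}(Y)^\I$, and $(e,i-1,+)$ is the
required successor, by (a).
\item If $i = 0$, let $e$ be the end of any $R$-edge from $X$ to $Y$. Then
$e \in (\exists R^-)^\I$ and $e \in C_0(Y)^\I$. Also $d \in (\exists R)^\I$,
since $\exists R$ is a conjunct of $C_0(X)$. So $(e,0,+)$ is the required
successor, by (b).
\end{itemize}

\noindent(\textbf{Swap}) For $s \ge 0$, let $\pi_s$ change the sign of the
points of level $> s$ and fix all other points. We claim that, for all
$k,s \ge 0$, every formula $\psi$ of rank at most $k$ and every tuple
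$\bar a$ with no entry at a level in $[s,s+2^k)$,
\[
\K \models \psi(\bar a) \quad\text{iff}\quad \K \models \psi(\pi_s\bar a).
\]
The case $k = q$, $s = 0$, $\bar a = (d,n,+)$ gives the second implication.
We argue by induction on $\psi$, written with $\neg$, $\land$ and $\exists$.
As $\pi_s$ is a level-preserving involution, one direction suffices in each
case.
\begin{itemize}
\item Equalities and atomic concepts are clearly preserved. An edge that
avoids level $s$ lies either below $s$, where it is fixed, or above $s$,
where it has type (a) and is sent to an edge of type (a).
\item The Boolean cases are immediate.
\item Let $\psi = \exists y\,\chi$ and $\K \models \chi(\bar a,b)$. One of
the two halves of $[s,s+2^k)$, say $[t,t+2^{k-1})$, misses the level of $b$.
By induction, $\K \models \chi(\pi_t\bar a,\pi_t b)$. Each entry of $\bar a$
has level $< s$ or $> t$, so $\pi_t\bar a = \pi_s\bar a$. Hence
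$\K \models \psi(\pi_s\bar a)$.
\end{itemize}

\noindent(\textbf{Projection}) The third implication is Lemma~\ref{maps},
applied to the map $(e,i,-) \mapsto e$ on the points of sign $-$. \qed
\end{proof}

\begin{lemma}\label{sound}
Every formula equivalent to a concept is closed.
\end{lemma}

\begin{proof}
We prove (\ref{eq:closed}) by induction on the concept. For literals it is
(Lit), and $\top$ and $\sqcap$ are immediate. Let $(X,d') \in \B$ and
$X \subseteq (\exists R.C)^\I$, that is, $X \to_R C^\I$. By (Forth), $d'$
has an $R$-successor $e'$ with $(C^\I,e') \in \B$, and $e' \in C^\J$ by
induction. \qed
\end{proof}

\begin{theorem}\label{main}
A constant-free \FO formula $\phi(x)$ is equivalent to a concept (with
$\top$ and unrestricted $\sqcap$) iff it is closed under simulations in the
sense of (\ref{eq:closed}). If $\phi$ has rank $q$, the concept can be chosen
of depth at most $2^q$. This holds over finite, over countable and over
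arbitrary interpretations.
\end{theorem}

\begin{proof}
One direction is Lemma~\ref{sound}. For the other, suppose that $\phi$ is
closed but equivalent to none of the finitely many concepts
$\bigsqcap\Gamma$ with $\Gamma \subseteq S_n$, all of which have depth at
most $n$. For each $\Gamma$ choose an interpretation in which $\phi$ and
$\bigsqcap\Gamma$ differ, and empty its predicates outside $\Sigma$. Let
$\I$ be the disjoint union of these interpretations. At a point of a
summand, a closed formula has the same truth value in the summand as in
$\I$: apply Lemma~\ref{maps} to the identity on the summand, in both
directions. Concepts are closed too, so $\phi$ differs in $\I$ from every
$\bigsqcap\Gamma$. This contradicts Lemma~\ref{towers}. \qed
\end{proof}

\begin{remark}
Left concepts alone need no towers. The \emph{left simulations} of
\cite{Thorne} are only required to satisfy (Lit) for positive literals.
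Clearly $\top$ and the left concepts are closed under them. Conversely, let
$\phi$ be satisfiable and closed under left simulations, hence also closed.
Given a $\Sigma$-interpretation $\I$ with $\phi^\I \neq \emptyset$, let $D$
be the conjunction of the positive literals true throughout $\phi^\I$, all
of which are over $\Sigma$. For $d \in D^\I$, the relation
$\set{(\phi^\I,d)}$ is a left simulation from $\I$ to itself, so
$\phi^\I = D^\I$. The proof of Theorem~\ref{main}, with one more summand in
which $\phi$ is satisfied, now shows that $\phi$ is equivalent to $\top$ or
to a left concept.
\end{remark}

\begin{example}\label{disj}
For a set $\Theta$ of atomic concepts, let $\I_\Theta$ have one point and no
edges, with exactly the atomic concepts in $\Theta$ true. Let $A \neq A'$,
and let $X$ be the domain of the disjoint union of $\I_{\set{A}}$ and
$\I_{\set{A'}}$. Only negative literals hold throughout $X$, and
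$X \to_R Y$ never holds. So pairing $X$ with the point of $\I_\emptyset$
gives a simulation. Every concept true in $\I_{\set{A}}$ and in
$\I_{\set{A'}}$ is therefore true in $\I_\emptyset$, and no concept expresses
$A(x) \lor A'(x)$. \ex
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Negative Results on the Printed Statement}\label{neg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section accounts for the differences between Theorem~\ref{main} and
\cite[Theorem~2]{Thorne}. The proof above does not depend on it.

Call $\phi$ \emph{weakly closed} under a relation $\sim$ on interpretations
if $\phi^\I \neq \emptyset$ and $\I \sim \J$ imply $\phi^\J \neq \emptyset$.
Call $\phi$ \emph{weakly equivalent} to $C$ if the two are non-empty in the
same interpretations. These are the notions printed in \cite{Thorne}, where
$\I \sim \J$ means that some simulation exists, although Example~1 of that
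paper evaluates formulas at related points, as we do. The empty relation is
a simulation, so under the printed definitions not even $A(x)$ is closed.
No other choice of $\sim$ helps.

\begin{proposition}
For no relation $\sim$ are the weakly closed formulas exactly those weakly
equivalent to a concept. The same holds with ``equivalent'' for ``weakly
equivalent'', and with ``left or right concept'' for ``concept''.
\end{proposition}

\begin{proof}
We apply to concepts the argument that \cite[Theorem~3]{Thorne} uses for
assertions. If $A(x)$ and $A'(x)$ are weakly closed, then so is
$A(x) \lor A'(x)$. By Example~\ref{disj}, this formula is not even weakly
equivalent to a concept. \qed
\end{proof}

This is why we use the closure condition (\ref{eq:closed}) of \cite{KdR}.
Equivalence must then be tested at points too: $x = x \land \exists y\,A(y)$
is weakly equivalent to $A$, but it is not closed, since disjoint unions can
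change its truth value. Next, whichever relations are admitted as
simulations, (\ref{eq:closed}) holds for $x = x$ and passes to
conjunctions. So the grammar has to be enlarged as well.

\begin{proposition}
Neither $x = x$ nor $A(x) \land \neg A'(x)$ is equivalent to a left or right
concept.
\end{proposition}

\begin{proof}
Both formulas hold in $\I_{\set{A}}$. A left or right concept true there is
a conjunction of copies of $A$, or a single negative literal. Neither kind
is valid. The first kind holds in $\I_{\set{A,A'}}$ and the second in
$\I_\emptyset$, whereas $A(x) \land \neg A'(x)$ fails in both. \qed
\end{proof}

Theorem~\ref{main} shows that we have enlarged it by exactly the right
amount. Finally, the proof of \cite[Lemma~1]{Thorne} relates $X$ to $d'$
whenever all concepts true throughout $X$ hold at $d'$. It asserts that this
relation is a simulation, without using any special property of the two
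interpretations. That step fails.

\begin{proposition}
There are countable interpretations $\I,\J$ and points $d,d'$ such that
every concept true at $d$ in $\I$ is true at $d'$ in $\J$, but no simulation
contains $(\set{d},d')$.
\end{proposition}

\begin{proof}
Let $\I$ be a single point $d$ with a $P$-loop. Let $\J$ consist of directed
$P$-paths of lengths $2,4,6,\dots$ that share only their midpoint $d'$. All
other predicates are empty. By induction, a concept of depth $k$ true at $d$
holds at every point lying more than $k$ steps from both ends of one of these
paths, and hence at $d'$. But $\set{d} \to_P \set{d}$, so a simulation
containing $(\set{d},d')$ would yield an infinite directed $P$-walk from
$d'$, and $\J$ has none. \qed
\end{proof}

The edges of type (b) in Lemma~\ref{towers} supply such missing infinite
walks, at a distance where the formula cannot detect them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
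\section{Conclusions}\label{concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our findings are the following.
\textit{(i)} The characterization of \dl concepts by simulations fails as
printed in \cite{Thorne}.
\textit{(ii)} It holds for all constant-free \FO formulas $\phi(x)$ once
closure and equivalence are tested at points and concepts may use $\top$ and
conjunction freely.
\textit{(iii)} Its proof needs only two towers of copies of an
interpretation, a finite disjoint union and induction on syntax.
\textit{(iv)} For that reason the same proof covers finite, countable and
arbitrary interpretations, and bounds the depth of the concept by $2^q$ for a
formula of rank $q$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
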